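# The Smallest Risk Certifiable by Latent Description Length: Sharp Limits for Gaussian Mixture Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sefidgaran, Zaidi and Krasnowski (2025a) bound the risk of an encoder–decoder classifier by the description length of its latent variables under a symmetric prior, and they propose Gaussian mixtures as priors. We determine how small this bound can be made when the learner, the encoder and the prior are all optimized. If no class is rare and the best attainable error is $\epsilon\to0$, the answer is $(1+o(1))\,\epsilon\log_2(1/\epsilon)$. In particular, the bound misses the optimal realizable rate on every binary class of finite VC dimension at least three. Two Gaussian components per class attain the limit, so no symmetric prior improves on them.

We also find the exact price of simpler priors. Under uniform label noise on $C$ classes, with latent dimension at least $C-1$, one Gaussian per class loses a factor of $4$. Mixtures of $2\le M\le C$ components with a common variance, as in the lossy regularizer, lose a factor of $3-2(M-1)/(C-1)$. Finally, we recover the lost logarithm with a new bound for the classifier that rounds confident predictions.

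## 1 Introduction

A generalization bound is often used twice: it is minimized during training, and its value is then reported as a guarantee. Both uses raise a question that worst-case tightness does not answer. On a given problem, how small can any learner make the bound?

We study this question for bounds based on the minimum description length (MDL) of latent variables. Building on Blum and Langford (2003), Sefidgaran et al. (2023) introduced such bounds with rate $\sqrt{\mathrm{MDL}/n}$. Sefidgaran et al. (2025a), cited below as SZK, obtained a rate of approximately $\mathrm{MDL}/n$ at zero training error. They proposed to reduce MDL by fitting one Gaussian mixture per class, and their experiments favor this over the variational information bottleneck (VIB) of Alemi et al. (2017). Class-dependent priors were used earlier by Amjad and Geiger (2019) and Fischer (2020). SZK leave open how the number of mixture components should be chosen.

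Later work extends the upper bounds to discrete autoencoders (Futami and Fujisawa, 2025) and to multiple views (Sefidgaran et al., 2025b). We know of no earlier result on the smallest value that these bounds can take.

**Contributions:**

- We show that the smallest bound over all symmetric priors exceeds the best attainable error $\epsilon$ by the factor $(1+o(1))\log_2(1/\epsilon)$ (Theorem 2). For VC dimension $V$, the best possible bound is of order $(V/n)\ln(n/V)$ (Corollary 1). The lower bounds also apply to any improved inequality in terms of training risk and MDL that holds for all models.
- We prove a faster rate, of order $D/(n\ln(n/D))$, for a rounded classifier, where $D$ is the description length of the sample (Theorem 1). Its leading constant is optimal.
- We compute the price of restricting the prior (Theorems 3 and 4). With learned variances, two components are enough. With a common variance, the price is the value of a packing and clustering problem, and the number of components needed is set by which classes are confused with each other.

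For uniform label noise of rate $\epsilon\to0$ and latent dimension at least $C-1$, the results are as follows.

| Prior | Smallest bound, in units of $\epsilon\log_2(1/\epsilon)$ |
|---|---|
| The same law for all classes (VIB) | $\infty$ |
| One Gaussian per class, any covariance | $4$ |
| $2\le M\le C$ components, common variance | $3-2\frac{M-1}{C-1}$ |
| Two or more components, learned variances | $1$ |
| Any symmetric prior, any encoder | $1$ |

Known barriers for mutual-information and PAC-Bayes bounds concern the information in the hypothesis and use particular classes, such as thresholds (Bassily et al., 2018; Livni and Moran, 2020). Measures based on predictions escape those barriers. Leave-one-out conditional mutual information gives the optimal rate $V/n$ (Haghifam et al., 2022), and so does evaluated conditional mutual information (Hanneke and Wang, 2026). Corollary 1 separates latent MDL from both.

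**Notations.** Entropies and divergences are in nats. We write $h$ for binary entropy, $\mathrm{kl}$ for binary relative entropy, and $\mathrm{ov}(P,Q)=1-\mathrm{TV}(P,Q)$ for the overlap of two laws. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout, $\lambda=\ln(1/\epsilon)$.

## 2 Problem setup

**Data.** Let $Z_i=(X_i,Y_i)$, $i\in[2n]$, be i.i.d. with law $\mu$ and labels in $[C]$, where $C\ge2$. The first $n$ samples form the training set $S$ and the others form the test set $S'$. We call $S$ *$\beta$-balanced* if every label occurs in it at least $\beta n$ times.

**Encoder–decoder model.** A learner maps $S$ to a model $W$, possibly at random. The model's encoder draws a latent variable $U_i\in\mathbb R^d$ from a law $P_i$ determined by $X_i$. Its decoder then predicts a label from $U_i$.

**Risks.** For a possibly randomized classifier $f$, let $\ell(z,f)$ be its probability of error at $z$. Let $\hat{\mathcal L}(S,f)$ be the average of this loss over $S$, and let $\mathcal L(f)$ be its mean under $\mu$. Put
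$$\mathrm{err}(f)=\hat{\mathcal L}(S,f)+\hat{\mathcal L}(S',f).$$
For a classifier that fits the training set, this is its test error.

**Symmetric prior.** A prior $\mathbf Q$ is a law of $(U_1,\dots,U_{2n})$ that may depend on $S$, $S'$ and $W$. It is *symmetric* if it is invariant under permutations of coordinates that have the same label. Define
$$D=D_{KL}\Big(\bigotimes\nolimits_{i\in[2n]}P_i\,\Big\|\,\mathbf Q\Big),\qquad \mathrm{MDL}=\mathbb E D.$$
A prior is *class-wise* if $\mathbf Q=\bigotimes_iQ_{Y_i}$. A *system* is a learner together with a rule for choosing a symmetric prior.

**Certificates.** Let
$$h_D(a,b)=2h\big(\tfrac{a+b}2\big)-h(a)-h(b)=\min_m\{\mathrm{kl}(a\|m)+\mathrm{kl}(b\|m)\},$$
and let $\Gamma(a,r)=\max\{b\in[0,1]:h_D(a,b)\le r\}$. Theorems 2 and 1 of SZK bound $h_D$ of the training and test risks by $D/n$ and $\mathrm{MDL}/n$, respectively, plus nonnegative remainders. We use the same logarithmic base on both sides. Omitting the remainders and solving for the test risk gives the *certificates*
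$$B=\Gamma\big(\hat{\mathcal L}(S,W),D/n\big),\qquad \bar B=\Gamma\big(\mathbb E\hat{\mathcal L}(S,W),\mathrm{MDL}/n\big).$$
Joint convexity of $h_D$ gives $\bar B\ge\mathbb EB$.

Omitting the remainders only strengthens our lower bounds. They vanish as $n\to\infty$, so our upper bounds hold with them once $n$ is large in terms of $\epsilon$. None of our proofs uses the inequalities of SZK.

No smaller function can replace $\Gamma$. To see this, let $Y$ be a known function of an atomless $X$. Let the encoder emit $Y+1\bmod C$ with probability $a$ at training inputs and $b$ elsewhere, and emit $Y$ otherwise. Let the decoder copy its input, and use the class-wise prior with error probability $(a+b)/2$. The training risk is $a$, the risk is $b$, and $D=nh_D(a,b)$. Hence every universally valid risk bound that depends on training risk and MDL, and is nondecreasing in MDL, is at least $\bar B$. Similar exactness is known for other binary Jensen–Shannon bounds; see Lu et al. (2026).

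## 3 Limits for arbitrary symmetric priors

### 3.1 A faster rate after rounding

For $\tau\in(0,1/2)$, define the *rounded classifier* $w^\tau$ as follows. If the model $w$ predicts some label at $x$ with probability at least $1-\tau$, then $w^\tau$ outputs that label. Otherwise it behaves as $w$ does.

**Theorem 1.** *Fix a $\beta$-balanced $S$, any $S'$, any model $w$ and any symmetric prior. Put $\rho=\hat{\mathcal L}(S,w)+D/n$. If $0<2e\rho<\beta\tau$, then*
$$\mathrm{err}(w^\tau)\le\frac{D/n}{(1-\tau)\ln\dfrac{\beta\tau}{2e\rho}}.$$

The proof is in Appendix B.2. A symmetric prior cannot know which samples of a class are misclassified, so each confident mistake costs about $\ln(1/\rho)$ nats.

The training risk enters only through the logarithm. When it is $O(D/n)$, the rate is $D/(n\ln(n/D))$. The inequality holds for every sample, which is possible because $D$ involves the test labels. It is related in spirit to the C-bound of Lacasse et al. (2006), which controls a majority vote through the variance of the randomized classifier's loss.

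### 3.2 The smallest certificate

**Theorem 2.** *Fix $C$ and $\beta$, and let $\epsilon\to0$. The following hold uniformly in $n$ and in the data.*

*(i) For every model $w$, symmetric prior and $\beta$-balanced $S$,*
$$\mathrm{err}(w^{1/\lambda})\ge\epsilon\quad\Longrightarrow\quad B\ge(1-o(1))\,\epsilon\log_2(1/\epsilon).$$

*(ii) There is a class-wise prior on $\mathbb R$, with two Gaussian components per class, for which every classifier $f$ can be converted into a model satisfying*
$$\mathrm{err}(f)\le\epsilon\quad\Longrightarrow\quad B\le(1+o(1))\,\epsilon\log_2(1/\epsilon).$$
*The conversion uses only $f$ and $\epsilon$, and the encoder is Gaussian if $f$ is deterministic. If $f$ is learned from $S$ and $\mathbb E\,\mathrm{err}(f)\le\epsilon$, the same upper bound holds for $\bar B$.*

The rounded classifier is itself learned from $S$. Part (i) therefore turns any lower bound on the error of learners into a lower bound on certificates, on the same event provided $S$ is balanced. Part (ii) is the reverse conversion, with the same constant. It also shows that the leading constant of Theorem 1 is optimal, since a smaller one would make (i) contradict (ii) in the setting of Section 4.

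The prior in (ii) has the form of Tukey's (1960) contaminated normal. A narrow component describes the correctly classified samples, and a wide component of weight $\epsilon$ describes all the mistakes.

**Corollary 1.** *There are absolute constants $c_0,c_1,c_2>0$ such that, for every binary class $\mathcal H$ of VC dimension $V\ge3$ and every $n\ge c_0V$,*
$$c_1\frac Vn\ln\frac nV\ \le\ \inf_{\text{systems}}\ \sup_{\mu\text{ realizable by }\mathcal H}\bar B\ \le\ c_2\frac Vn\ln\frac nV.$$

Thus the rate $\mathrm{MDL}/n$ cannot deliver the optimal risk $O(V/n)$, even with improper learners, stochastic encoders and priors that see the test set.

A prior that ignores the labels does much worse.

**Proposition 1.** *If $\mathbf Q=Q_0^{\otimes2n}$, as in VIB, then $B$ is at least the training error of the best constant classifier.*

These three results are proved in Appendix B.3.

### 3.3 Lossy bounds

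The lossy bound of SZK analyzes a perturbed model $\hat W$ and adds a distortion allowance $\delta$. Without remainders, it bounds the risk by
$$\bar B(\hat W)+\mathbb E\hat{\mathcal L}(S,W)-\mathbb E\hat{\mathcal L}(S,\hat W)+\delta.$$
Our lower bounds apply to $\bar B(\hat W)$. They therefore apply to the whole expression whenever $\delta$ covers the increase in training risk. Some such condition is needed: a constant perturbed encoder has zero MDL and moves essentially the whole unknown generalization error into $\delta$.

## 4 Sharp constants for Gaussian mixture priors

We compare families of priors under label noise. Fix an atomless law of $X$ and a classifier $f^\star$ with $p_c=\mathbb P(f^\star(X)=c)>0$ for all $c$. Fix a *confusion pattern* $\pi$, that is, a probability distribution on ordered pairs of distinct labels. Define the labels by
$$\mathbb P(Y=c\mid X=x)=\epsilon\,\pi_{cc'}/p_{c'}\qquad\text{for }c\ne c'=f^\star(x).$$
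For small $\epsilon$, the Bayes risk is $\epsilon$.

For a family $\mathcal F$ of systems, define its *price* by
$$\mathcal R(\mathcal F)=\frac{\inf_{\mathcal F}\bar B}{\epsilon\log_2(1/\epsilon)}.$$
The learners may know $\mu$. All limits in this section have $\epsilon\to0$ and $n\epsilon\to\infty$, with $C$, $M$, $p$ and $\pi$ fixed. The lower bounds are uniform in $d$.

### 4.1 Lossless Gaussian mixture prior

We consider three families.

- $\mathsf{Sym}$ contains all systems.
- $\mathsf{GM}(M,d)$ has diagonal Gaussian encoders and class-wise priors with $M$ diagonal Gaussian components. This is the lossless model of SZK.
- $\mathsf G(d)$ has arbitrary encoders and one nondegenerate Gaussian $Q_c$ per class, with arbitrary covariance.

**Theorem 3.** *For every $M\ge2$ and $d\ge1$, both $\mathcal R(\mathsf{Sym})$ and $\mathcal R(\mathsf{GM}(M,d))$ tend to $1$. Moreover,*
$$\mathcal R(\mathsf G(d))\ \ge\ \sum_{c<c'}\big(\pi_{cc'}^{1/3}+\pi_{c'c}^{1/3}\big)^3-o(1).$$
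*This bound is attained asymptotically if $C=2$, and also if $\pi$ is symmetric and $d\ge C-1$. For symmetric $\pi$, the sum equals $4$.*

For two classes, the gain from using mixtures thus ranges from $1$, for one-sided noise, to $4$, for symmetric noise. The lower bound rests on a dimension-free inequality between the overlap of two Gaussians and their two directed divergences (Lemma 4).

### 4.2 Lossy Gaussian mixture prior

In the lossy regularizer of SZK, the term involving the means compares Gaussians with the fixed covariance $(\sqrt d/2)I_d$. This term produces their attention mechanism. Accordingly, let $\mathsf{Tied}(M,d)$ be the subfamily of $\mathsf{GM}(M,d)$ in which the encoder and all components share one fixed isotropic covariance. By scaling, we may take it to be $I_d$.

For points $v_c\in\mathbb R^d$ and centers $z_{c,1},\dots,z_{c,M-1}\in\mathbb R^d$, define
$$F_\pi(v,z)=\sum_{c\ne c'}\pi_{cc'}\min\Big\{\|v_{c'}-v_c\|^2,\ 1+\min_{j<M}\|v_{c'}-z_{c,j}\|^2\Big\},$$
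where an empty minimum is $+\infty$. Let
$$\kappa_\pi(M,d)=\inf\big\{F_\pi(v,z):\ \|v_c-v_{c'}\|\ge2\text{ for all }c\ne c'\big\}.$$

**Theorem 4.** *For every $M,d\ge1$ and every $\pi$, $\ \mathcal R(\mathsf{Tied}(M,d))\to\kappa_\pi(M,d)$.*

Theorems 3 and 4 are proved in Appendices B.4–B.7. In Theorem 4, a small certificate forces each class to collapse to a point $v_c$, and it forces these points apart. A mistake is then described either by the main component of its class or by a light component, whose weight costs one additional unit. For $M=1$ and uniform $\pi$, this is the problem of packing spheres with minimum second moment (Graham and Sloane, 1990).

**Proposition 2.** *Write $\kappa$ for $\kappa_\pi$ with uniform $\pi$.*

*(i) For every $\pi$, $1\le\kappa_\pi\le\kappa$. Also, $\kappa_\pi(M,d)=1$ if and only if $M>\max_c|\{c':\pi_{cc'}>0\}|$.*

*(ii) We have $\kappa(1,d)\ge4$ and, for $2\le M\le C$,*
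$$\kappa(M,d)\ge3-2\,\frac{M-1}{C-1}.$$
*Both are equalities when $d\ge C-1$.*

*(iii) For $1\le M\le C$ and every $d$,*
$$\tfrac1{32}(C/M)^{2/d}\le\kappa(M,d)\le37\,(C/M)^{2/d}.$$

The proof is in Appendix B.8. For the purpose of minimizing the bound at small noise, this answers SZK's question about the choice of $M$. With a common variance, a class needs one component for itself and one for each class that it is mistaken for. With learned variances, two components suffice. In fixed dimension, a shortage of common-variance components has a price that is polynomial in $C/M$.

For example, SZK use $M=20$ and $d=64$. Under uniform confusion, the limiting price of $\mathsf{Tied}(20,64)$ is $1$ for ten classes and more than $2.6$ for one hundred classes.

## References

- A. Alemi, I. Fischer, J. Dillon and K. Murphy. Deep variational information bottleneck. ICLR, 2017.
- R. A. Amjad and B. C. Geiger. Class-conditional compression and disentanglement. arXiv:1906.02576, 2019.
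- R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. ALT, 2018.
- A. Blum and J. Langford. PAC-MDL bounds. COLT, 2003.
- D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
- I. Fischer. The conditional entropy bottleneck. *Entropy*, 2020.
- F. Futami and M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. 2025.
- R. Graham and N. Sloane. Penny-packing and two-dimensional codes. *Discrete & Computational Geometry*, 1990.
- M. Haghifam, S. Moran, D. Roy and G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. ISIT, 2022.
- S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
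- Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
- A. Lacasse, F. Laviolette, M. Marchand, P. Germain and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. NIPS, 2006.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.
- Y. Lu, M. Frey, M. Kuijper and J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.
- M. Sefidgaran, A. Zaidi and P. Krasnowski. Minimum description length and generalization guarantees for representation learning. NeurIPS, 2023.
- M. Sefidgaran, A. Zaidi and P. Krasnowski. Generalization guarantees for representation learning via data-dependent Gaussian mixture priors. ICLR, 2025a. arXiv:2502.15540.
- M. Sefidgaran, P. Krasnowski and A. Zaidi. Multiview representation learning via distributed joint latent space structuring. arXiv:2504.18455, 2025b.
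- C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control*, 1967.
- J. Tukey. A survey of sampling from contaminated distributions. In *Contributions to Probability and Statistics*, 1960.

# Appendices

Appendix A states the limits of our results and some open questions. Appendix B contains the proofs.

## A Future directions

1. The exact constants are first-order limits as $\epsilon\to0$ with $C$ fixed. We have not determined them when $C$ grows with $1/\epsilon$.
2. For one Gaussian per class and $C\ge3$, we prove that the lower bound is attained only for symmetric $\pi$ and $d\ge C-1$.
3. Our optimal systems use unrestricted encoders and fit the training labels. The results concern the value of the bound. They do not predict the accuracy of a particular network trained with the regularizer.

## B Proofs

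### B.1 Properties of the certificate

**Lemma 1.** *(i) If $b=\Gamma(a,r)<1$, then $a\le b$ and $r\le b\ln2+b^2$. In particular, $a+r\le3b$.*

*(ii) If $r\to0$ and $a=o(r)$, then $\Gamma(a,r)\le(1+o(1))\,r/\ln2$.*

*Proof.* (i) Since $h_D(a,a)=0$, we have $b\ge a$. Continuity gives $h_D(a,b)=r$. The function $h_D(\cdot,b)$ is convex, nonnegative and zero at $b$, so it is nonincreasing on $[0,b]$. Therefore
$$r\le h_D(0,b)=b\ln2+\sum_{k\ge2}\frac{1-2^{1-k}}{k(k-1)}b^k\le b\ln2+b^2.$$

(ii) Put $b=\Gamma(a,r)$. We may assume $b>r$, so that $a/b\to0$. The log-sum inequality, applied to the terms of $h_D$ involving $1-a$ and $1-b$, gives
$$r\ge h_D(a,b)\ge a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}=(a+b)\Big(\ln2-h\big(\tfrac a{a+b}\big)\Big).$$
The right side is at least $b(\ln2-o(1))$. ∎

### B.2 Proof of Theorem 1

Write $\ell_i=\ell(Z_i,w)$. Let $\bar\ell_c$ be the mean of $\ell_i$ over all $i\in[2n]$ with $Y_i=c$. Put $\psi(x,y)=x\ln(x/y)-x+y$, with $\psi(0,y)=y$.

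**Lemma 2.** *Every symmetric prior satisfies $D\ge\sum_{i\in[2n]}\psi(\ell_i,\bar\ell_{Y_i})$.*

*Proof.* Apply the decoder independently to each $U_i$, and let $E_i$ indicate an error. Under $\bigotimes_iP_i$, the mean of $E_i$ is $\ell_i$. Under $\mathbf Q$, condition on the number $k_c$ of errors in each class. By symmetry, the error sets of the classes are then independent uniform subsets of sizes $k_c$.

Let $a_i>0$ have average one on each class. By Maclaurin's inequality, the average of $\prod_{i\in A}a_i$ over the $k$-subsets $A$ of a class is at most one. Hence $\mathbb E_{\mathbf Q}\prod_ia_i^{E_i}\le1$. Data processing and the Donsker–Varadhan inequality now give
$$D\ge\sum_i\ell_i\ln a_i.$$
Take $a_i=(\ell_i+t)/(\bar\ell_{Y_i}+t)$, let $t\downarrow0$, and use $\sum_i(\bar\ell_{Y_i}-\ell_i)=0$. ∎

We have $\psi(x,y)\ge(\sqrt x-\sqrt y)^2\ge y/2-x$. In particular, every term in Lemma 2 is nonnegative. Keeping only the training samples of class $c$ gives
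$$D\ge\beta n\bar\ell_c/2-n\hat{\mathcal L}(S,w).$$
Thus $\bar\ell_c\le2\rho/\beta$ for every $c$.

If $\ell_i\le\tau$, then $\ell(Z_i,w^\tau)=0$. If $\ell_i>\tau$, then either the loss is unchanged by rounding, or it becomes one and $\ell_i\ge1-\tau$. In both cases $\ell(Z_i,w^\tau)\le\ell_i/(1-\tau)$, and so
$$\psi(\ell_i,\bar\ell_{Y_i})\ge\ell_i\ln\frac{\ell_i}{e\bar\ell_{Y_i}}\ge(1-\tau)\,\ell(Z_i,w^\tau)\ln\frac{\beta\tau}{2e\rho}.$$
Summing over $i$ and applying Lemma 2 proves the theorem. ∎

### B.3 Proofs of Theorem 2, Corollary 1 and Proposition 1

**Theorem 2(i).** We may assume $B\le\epsilon\log_2(1/\epsilon)$. Lemma 1 gives $\rho\le3B=O(\epsilon\lambda)$. Some $\ell_i$ is positive and $\bar\ell_c\le2\rho/\beta$ for all $c$, so $\rho>0$. For $\tau=1/\lambda$, the logarithm in Theorem 1 is at least $\lambda-2\ln\lambda-O(1)$. Hence
$$(1-o(1))\,\epsilon\lambda\le D/n\le B(\ln2+o(1)).\qquad∎$$

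**Theorem 2(ii).** A mixture dominates each of its weighted components, so
$$D_{KL}\Big(P\,\Big\|\sum_j\alpha_jN_j\Big)\le\min_j\big\{D_{KL}(P\|N_j)+\ln(1/\alpha_j)\big\}.\tag{1}$$
Set $m_c=2c\sqrt{2\lambda}$ and $\sigma^2=8C^2\lambda$. The encoder draws a label $c$ from $f(x)$ and emits $U\sim\mathcal N(m_c,1)$. The decoder selects the nearest $m_c$. The prior is
$$Q_c=(1-\epsilon)\,\mathcal N(m_c,1)+\epsilon\,\mathcal N(0,\sigma^2).$$

The decoder prefers any given competing label with probability at most $\Phi(-\sqrt{2\lambda})\le\epsilon$. The training risk is therefore at most $\mathrm{err}(f)+(C-1)\epsilon$.

For small $\epsilon$, we have $D_{KL}(\mathcal N(m_c,1)\|\mathcal N(0,\sigma^2))\le\ln\sigma+1$. Apply (1) with the narrow component when $f$ is correct and with the wide one otherwise. By convexity,
$$D_{KL}(P_i\|Q_{Y_i})\le2\epsilon+\ell(Z_i,f)(\lambda+\ln\sigma+1).$$
Thus $D/n\le4\epsilon+(1+o(1))\lambda\,\mathrm{err}(f)$. Apply Lemma 1(ii), either directly or after taking expectations. ∎

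**Corollary 1.** The one-inclusion predictor fits the training set and has expected risk at most $2V/n$ (Haussler et al., 1994). Theorem 2(ii) gives the upper bound.

For the lower bound, take $V$ shattered points and put $k=V-2$. Give $k$ of the points mass $1/n$ each and independent uniform labels. Give the other two points opposite labels and equal shares of the remaining mass. Every resulting distribution is realizable. For large $c_0$, the set $S$ is $1/8$-balanced with probability at least $63/64$.

Put $\epsilon=k/(32n)$. Let $T$ be the total loss of $W^{1/\lambda}$ over those of the $k$ points that appear in $S'$ but not in $S$, each counted once. A point qualifies with probability
$$(1-1/n)^n\big(1-(1-1/n)^n\big)\ge1/8.$$
Its label is then independent of $W$, so $\mathbb ET\ge k/16$. Since $T\le k$, it follows that $\mathbb P(T\ge k/32)\ge1/32$. This also holds for some fixed labeling.

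For that labeling, Theorem 2(i) applies with probability at least $1/64$. For large $c_0$, we obtain $\bar B\ge\mathbb EB\ge\epsilon\log_2(1/\epsilon)/128$. Since $k\ge V/3$, the claim follows. ∎

**Proposition 1.** Let $b$ be the training error when every latent variable is drawn from $Q_0$. The prediction then ignores the input, so $b$ is at least the training error of the best constant classifier. Data processing and convexity give
$$D/n\ge\mathrm{kl}\big(\hat{\mathcal L}(S,W)\,\|\,b\big)\ge h_D\big(\hat{\mathcal L}(S,W),b\big).$$
Hence $B\ge b$. ∎

### B.4 Upper bounds in Theorems 3 and 4

Let $f$ return the observed label at each training input and agree with $f^\star$ elsewhere. All inputs are almost surely distinct, so $f$ has no training error. For $c\ne c'$, the expected number of samples with $(Y_i,f(X_i))=(c,c')$ is $n\epsilon\pi_{cc'}$.

Theorem 2(ii) gives the upper bounds for $\mathsf{Sym}$ and $\mathsf{GM}(M,d)$. Additional coordinates can be made standard normal under both encoder and prior, and components can be repeated.

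**Common variance.** Fix a feasible $(v,z)$. Encode $x$ by $\mathcal N(\sqrt{2\lambda}\,v_{f(x)},I_d)$ and decode by the nearest mean. The training risk is at most $(C-1)\epsilon$. For $M\ge2$, use
$$Q_c=(1-\epsilon)\,\mathcal N(\sqrt{2\lambda}\,v_c,I_d)+\frac\epsilon{M-1}\sum_{j<M}\mathcal N(\sqrt{2\lambda}\,z_{c,j},I_d).$$
For $M=1$, give the first component weight one.

By (1), a sample on which $f$ is correct costs at most $2\epsilon$. A mistake of type $(c,c')$ costs at most $\lambda$ times the corresponding minimum in $F_\pi$, plus $O(1)$. Therefore
$$\mathrm{MDL}/n\le(F_\pi(v,z)+o(1))\,\epsilon\lambda.$$
Lemma 1(ii), followed by the infimum over $(v,z)$, gives the upper bound in Theorem 4.

**One Gaussian.** If $d\ge C-1$, the preceding construction with $M=1$ and a regular simplex of edge length $2$ has price $4$.

If $C=2$, fix $\sigma_1,\sigma_2>0$ and let $Q_c=\mathcal N((-1)^c\sigma_c\sqrt{2\lambda},\sigma_c^2)$. Encode $x$ by $Q_{f(x)}$ and decode by the sign. The training risk is at most $\epsilon$. Correct samples cost nothing, and a mistake with observed label $c$ costs $\lambda(\sigma_1+\sigma_2)^2/\sigma_c^2+O(1)$. The limiting price is thus at most
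$$(\sigma_1+\sigma_2)^2\big(\pi_{12}/\sigma_1^2+\pi_{21}/\sigma_2^2\big).$$
Let $(\sigma_1,\sigma_2)\to(\pi_{12}^{1/3},\pi_{21}^{1/3})$ to obtain the stated constant. ∎

### B.5 Reduction of the lower bounds

We first treat $\mathsf{Sym}$. Put $\epsilon'=(1-(n\epsilon)^{-1/4})\epsilon$. Given $W$, the test losses of any fixed rounding of $W$ are i.i.d. in $[0,1]$, with mean at least the Bayes risk $\epsilon$. Their variance is at most their mean. By Chebyshev's inequality, their average is at least $\epsilon'$ with probability $1-o(1)$.

Also, $S$ is $\beta$-balanced with probability $1-o(1)$, for $\beta=\min_cp_c/2$. Theorem 2(i) at level $\epsilon'$ and $\bar B\ge\mathbb EB$ give $\mathcal R(\mathsf{Sym})\ge1-o(1)$. This covers $\mathsf{GM}(M,d)$ as well.

For the other two families, we may restrict attention to sequences of systems with $\bar B=O(\epsilon\lambda)$. By Lemma 1(i), a lower bound $k$ on the price follows if
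$$D\ge(k-o(1))\,n\epsilon\lambda\quad\text{with probability }1-o(1).\tag{2}$$
The next lemma holds even though the prior may depend on the test labels.

**Lemma 3.** *Suppose that the prior is class-wise and $\bar B=O(\epsilon\lambda)$. Put $\zeta=\epsilon\lambda^2/\beta$ and $\eta=\epsilon^{1/4}$. With probability $1-o(1)$, the following hold.*

*(a) Each class $c$ has a training sample whose latent law $R_c$ satisfies $D_{KL}(R_c\|Q_c)\le\zeta$ and $Q_c(A)\le2R_c(A)+2\zeta$ for every event $A$. For $c\ne c'$, both $\mathrm{ov}(R_c,R_{c'})$ and $\mathrm{ov}(Q_c,Q_{c'})$ are at most $4\zeta$.*

*(b) For $c\ne c'$, at least $(1-o(1))\pi_{cc'}n\epsilon$ test samples satisfy*
$$Y_i=c,\qquad f^\star(X_i)=c',\qquad \mathrm{TV}(P_i,Q_{c'})\le5\eta.$$

*Proof.* By Lemma 1(i) and Markov's inequality, $\hat{\mathcal L}(S,W)+D/n\le\epsilon\lambda^2$ with probability $1-o(1)$. Let $\mathcal E$ be the event that this holds and $S$ is $\beta$-balanced.

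(a) On $\mathcal E$, some training sample of class $c$ has $\ell_i+D_{KL}(P_i\|Q_c)\le\zeta$. Take $R_c=P_i$. Densities satisfy $q\le2r+2(\sqrt q-\sqrt r)^2$ and $\int(\sqrt q-\sqrt r)^2\le D_{KL}(r\|q)$. Hence, for $0\le g\le1$,
$$\int g\,dQ_c\le2\int g\,dR_c+2D_{KL}(R_c\|Q_c).$$
Indicator functions give the claim about events.

Now let $g_c(u)$ be the probability that the decoder does not output $c$ at $u$. Its integral is at most $2\zeta$ under both $R_c$ and $Q_c$. Since $g_c+g_{c'}\ge1$, the overlap bounds follow.

(b) Let $J_c$ be the set of test indices with $f^\star(X_i)=c$. With probability $1-o(1)$, its size is $(p_c+o(1))n$. Among the sets
$$\{i\in J_c:\mathrm{TV}(P_i,P_j)\le2\eta\},\qquad j\in J_c,$$
let $G_c$ be a largest one, breaking ties by index.

The set $G_{c'}$ depends only on $W$ and the test inputs. Given these, the number of its members with label $c\ne c'$ is binomial with mean $|G_{c'}|\epsilon\pi_{cc'}/p_{c'}$. With probability $1-o(1)$, all these counts are within $(n\epsilon)^{3/4}$ of their means.

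On $\mathcal E$, Pinsker's inequality shows that at most $D/(2\eta^2)=o(n)$ indices have $\mathrm{TV}(P_i,Q_{Y_i})>\eta$. With probability $1-o(1)$, only $o(n)$ test labels differ from $f^\star$. Consequently,
$$T_c=\{i\in J_c:\mathrm{TV}(P_i,Q_c)\le\eta\}$$
contains all but $o(n)$ members of $J_c$.

Choosing $j\in T_c$ shows that $|G_c|\ge|T_c|$. Thus $|G_c|=(p_c+o(1))n$, and $G_c$ meets $T_c$. By the triangle inequality, every $i\in G_c$ has $\mathrm{TV}(P_i,Q_c)\le5\eta$. The binomial estimate completes the proof. ∎

### B.6 Lower bound for one Gaussian per class

**Lemma 4.** *Fix $u_0,u_1\ge0$ and put $k=(u_0^{1/3}+u_1^{1/3})^3$. Let $Q_0,Q_1$ be nondegenerate Gaussians with $\mathrm{ov}(Q_0,Q_1)\le e^{-L}$, and let $\mathrm{TV}(P_j,Q_j)\le\delta$ for $j=0,1$. As $L\to\infty$ and $\delta\to0$, uniformly in the dimension,*
$$u_0D_{KL}(P_0\|Q_1)+u_1D_{KL}(P_1\|Q_0)\ge(k-o(1))L.$$

*Proof.* Write $q_0,q_1$ for the densities. By data processing,
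$$D_{KL}(P\|Q)\ge P(A)\ln(1/Q(A))-\ln2.\tag{3}$$
Taking $A=\{q_0>q_1\}$ or its complement shows that each of the two divergences is at least $(1-o(1))L$. This settles the case $u_0u_1=0$, so assume both weights are positive.

*Step 1: a representation of the Chernoff function.* Put $\phi(t)=-\ln\int q_0^{1-t}q_1^t$. This function is concave on $[0,1]$ and vanishes at the endpoints. After an invertible linear change of coordinates, both covariances are diagonal. A coordinate with mean difference $\Delta$, variance $a$ under $Q_1$ and variance $b$ under $Q_0$ contributes
$$\frac{\Delta^2}2\chi_{a,b}(t)+\frac12\ln\frac{(1-t)a+tb}{a^{1-t}b^t},\qquad\text{where }\ \chi_{a,b}(t)=\frac{t(1-t)}{(1-t)a+tb}.$$
The identity $\ln(x/y)=\int_0^\infty\big((y+r)^{-1}-(x+r)^{-1}\big)dr$ gives
$$\ln\frac{(1-t)a+tb}{a^{1-t}b^t}=\int_0^\infty\frac{(a-b)^2}{(a+r)(b+r)}\,\chi_{a+r,b+r}(t)\,dr.$$
Thus $\phi$ is a nonnegative mixture of the functions $\chi_{a,b}$. The weight in the integral is integrable and the first two derivatives of $\chi_{a+r,b+r}$ are bounded in $r$, so we may differentiate twice under the integral.

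*Step 2: two inequalities.* For $s,t\in(0,1)$, we claim that
$$-\phi''(t)\le\frac{\phi(t)}{2t^2(1-t)^2}\tag{4}$$
and
$$u_0\frac{\phi(s)}s+u_1\frac{\phi(1-s)}s\ge k\,\frac{1-s}{(1+\sqrt s)^2}\,\phi(t).\tag{5}$$
Both are linear in $\phi$, so it suffices to check them for $\chi_{a,b}$.

For (4), use $-\chi_{a,b}''(t)=2ab/((1-t)a+tb)^3$ and $((1-t)a+tb)^2\ge4t(1-t)ab$.

For (5), put $a'=(1-s)a+sb$ and $b'=sa+(1-s)b$. The left side equals $(1-s)(u_0/a'+u_1/b')$. By Hölder's inequality, this is at least $(1-s)k/(\sqrt{a'}+\sqrt{b'})^2$. Now use
$$\sqrt{a'}+\sqrt{b'}\le(1+\sqrt s)(\sqrt a+\sqrt b),\qquad \frac1{\chi_{a,b}(t)}=\frac at+\frac b{1-t}\ge(\sqrt a+\sqrt b)^2.$$

*Step 3: the slopes near the endpoints.* Take $s=L^{-1/4}$, $A_0=\phi(s)/s$ and $A_1=\phi(1-s)/s$. We show that
$$u_0A_0+u_1A_1\ge(k-o(1))L.\tag{6}$$
We may assume that the left side is at most $kL$. Let $t$ maximize $\phi$. Then $A_0$ and $A_1$ are $O(L)$, and (5) gives $\phi(t)=O(L)$.

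By Cauchy–Schwarz, $(\int\sqrt{q_0q_1})^2\le2\,\mathrm{ov}(Q_0,Q_1)$. Hence $\phi(t)\ge\phi(1/2)\ge(L-\ln2)/2$. Since $\phi(s)$ and $\phi(1-s)$ are $o(L)$, concavity gives $t\in[s,1-s]$ and
$$\phi(t)\le\min\{tA_0,(1-t)A_1\}.$$
So $t$ is bounded away from $0$ and $1$, and (4) gives $-\phi''(t)=O(L)$.

We now use the tilting argument of Shannon et al. (1967). Under the density $e^{\phi(t)}q_0^{1-t}q_1^t$, the variable $\Lambda=\ln(q_1/q_0)$ has mean $-\phi'(t)=0$ and variance $O(L)$. Since $\min(q_0,q_1)\ge q_0^{1-t}q_1^te^{-|\Lambda|}$, Jensen's inequality yields
$$e^{-L}\ge e^{-\phi(t)-O(\sqrt L)}.$$
Thus $\phi(t)\ge L-O(\sqrt L)$, and (5) proves (6).

*Step 4: passing to $P_0$ and $P_1$.* Let $A=\{\ln(q_0/q_1)>A_0-\sqrt L\}$. Then $Q_1(A)\le e^{-A_0+\sqrt L}$. Markov's inequality applied to $(q_1/q_0)^s$ gives $Q_0(A^c)\le e^{-L^{1/4}}$, so $P_0(A)=1-o(1)$. By (3),
$$D_{KL}(P_0\|Q_1)\ge(1-o(1))A_0-\sqrt L-\ln2.$$
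The symmetric inequality holds with $A_1$. Combining them with (6) proves the lemma. ∎

Work on the event of Lemma 3, and take $L=\ln(1/(4\zeta))=(1-o(1))\lambda$ and $\delta=5\eta$. For each pair $c<c'$, apply Lemma 4 with weights $\pi_{cc'}$ and $\pi_{c'c}$ to the cheapest sample of each of the two types counted in Lemma 3(b). Types of weight zero are omitted. Summing over pairs gives (2) with the constant of Theorem 3. ∎

### B.7 Lower bound in Theorem 4

Work on the event of Lemma 3, and write $R_c=\mathcal N(\sqrt{2\lambda}\,v_c,I_d)$. We use the bounds $\varphi(x+1)\le\Phi(-x)\le e^{-x^2/2}$, valid for $x\ge0$.

*Step 1: the classes are separated.* We have
$$2\Phi\big(-\|v_c-v_{c'}\|\sqrt{\lambda/2}\big)=\mathrm{ov}(R_c,R_{c'})\le4\zeta.$$
Hence $\|v_c-v_{c'}\|\ge2-o(1)$.

*Step 2: displaced components are light.* Fix $c$ and write
$$Q_c=\sum_{j\le M}\alpha_j\,\mathcal N(\sqrt{2\lambda}\,y_j,I_d),\qquad y_j=v_c+s_j\nu_j,$$
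where $s_j\ge0$ and $\nu_j$ is a unit vector. By repeating components, we may assume that all $\alpha_j>0$. Consider the half-space
$$H_j=\{u:\langle u-\sqrt{2\lambda}\,v_c,\nu_j\rangle\ge\sqrt{2\lambda}\}.$$
It has $R_c(H_j)\le\epsilon$. Lemma 3(a) therefore gives
$$\alpha_j\,\Phi\big(-(1-s_j)_+\sqrt{2\lambda}\big)\le Q_c(H_j)\le2\epsilon+2\zeta.$$
It follows that, uniformly in $s_j$,
$$\ln(1/\alpha_j)\ge\lambda\big(\omega(s_j)-o(1)\big),\qquad\omega(s)=1-(1-s)_+^2.\tag{7}$$
The same curve appears in the detection boundary for sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004).

*Step 3: the cost of a mistake.* Take a sample of type $(c,c')$ from Lemma 3(b), and write $P_i=\mathcal N(m,I_d)$. By Lemma 3 and Pinsker's inequality, $\mathrm{TV}(P_i,R_{c'})=o(1)$. So $\|m-\sqrt{2\lambda}\,v_{c'}\|\le1$ for small $\epsilon$.

Put $r_j=\|\sqrt{2\lambda}\,y_j-m\|$. There are standard normal variables $\xi_j$, possibly dependent, such that
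$$D_{KL}(P_i\|Q_c)=-\mathbb E\ln\sum_j\alpha_je^{r_j\xi_j-r_j^2/2}.$$
Let $\theta=\lambda^{-1/2}$. The inequality $r_j\xi_j\le\theta r_j^2/2+\sum_k\xi_k^2/(2\theta)$ gives
$$D_{KL}(P_i\|Q_c)\ge\min_j\big\{\ln(1/\alpha_j)+(1-\theta)r_j^2/2\big\}-\ln M-\frac M{2\theta}.$$
Also, $r_j^2\ge2\lambda(1-\theta)\|y_j-v_{c'}\|^2-1/\theta$. Together with (7), this yields
$$\frac{D_{KL}(P_i\|Q_c)}\lambda\ge(1-o(1))\min_jg_j(v_{c'})-o(1),\qquad g_j(x)=\omega(s_j)+\|x-y_j\|^2.\tag{8}$$

*Step 4: intermediate weights do not help.* If $s_j\ge1$, put $z_{c,j}=y_j$, so that $g_j(x)=1+\|x-z_{c,j}\|^2$. If $s_j<1$, put $z_{c,j}=v_c+\nu_j$. Expanding the squares gives the identity
$$g_j(x)=(1-s_j)\|x-v_c\|^2+s_j\big(1+\|x-z_{c,j}\|^2\big).\tag{9}$$
In both cases,
$$g_j(x)\ge\min\big\{\|x-v_c\|^2,\ 1+\|x-z_{c,j}\|^2\big\}.$$
Number the components so that $\alpha_M\ge1/M$. Then (7) forces $s_M=o(1)$, and (9) gives $g_M(x)\ge(1-o(1))\|x-v_c\|^2$. Thus only the $M-1$ centers $z_{c,1},\dots,z_{c,M-1}$ are needed.

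Summing (8) over the samples in Lemma 3(b) gives
$$D\ge n\epsilon\lambda\big((1-o(1))F_\pi(v,z)-o(1)\big).$$
By Step 1, dilating $(v,z)$ by a factor $1+o(1)$ makes it feasible. This multiplies $F_\pi$ by at most $1+o(1)$. Hence $F_\pi(v,z)\ge(1-o(1))\kappa_\pi(M,d)$, which proves (2) and the theorem. ∎

### B.8 Proof of Proposition 2

Fix $c$, and assign each $c'\ne c$ to a term that attains its minimum in $F_\pi$. A class assigned to $v_c$ costs at least $4$. A group $G$ of $k\ge1$ classes assigned to one center $z$ has total unweighted cost
$$k+\sum_{a\in G}\|v_a-z\|^2\ \ge\ k+\frac1k\sum_{\{a,b\}\subseteq G}\|v_a-v_b\|^2\ \ge\ 3k-2.\tag{10}$$
Equality holds when the points form a regular simplex of edge length $2$ and $z$ is their centroid.

(i) Every minimum in $F_\pi$ is at least $1$. Averaging over all relabelings of a configuration replaces $\pi$ by the uniform pattern, so $\kappa_\pi\le\kappa$.

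If each $c$ has at most $M-1$ classes $c'$ with $\pi_{cc'}>0$, place its centers at their points. This gives cost $1$. Otherwise, some $c$ has at least $M$ such classes. Either one of them is assigned to $v_c$, or two share a center. By (10), every feasible configuration then has
$$F_\pi\ge1+2\min\{\pi_{ab}:\pi_{ab}>0\}.$$

(ii) For $M=1$, every class costs at least $4$. For $M\ge2$, there are at most $M-1$ nonempty groups, so (10) bounds the total cost for each $c$ below by $3(C-1)-2(M-1)$. If $d\ge C-1$, take a regular simplex. For $M\ge2$, split the other classes into $M-1$ nonempty groups and use their centroids. This attains both bounds.

(iii) Put $x=(C/M)^{1/d}$. If $x<4$, the lower bound follows from $\kappa\ge1$. Otherwise, let $R=x/2-1\ge x/4$. By comparing volumes, a ball of radius $R$ contains at most $(R+1)^d$ of the points $v_{c'}$. The $M$ balls centered at $v_c$ and the $z_{c,j}$ therefore contain at most $M(x/2)^d\le C/2$ points. Each remaining point costs at least $x^2/16$, so $\kappa\ge x^2/32$.

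For the upper bound, a maximal $2$-separated subset of a ball of radius $2k^{1/d}$ has at least $k$ points, again by comparing volumes. For $M=1$, take $k=C$ to obtain $\kappa\le16x^2$. For $M\ge2$, take $k=\lceil C/(M-1)\rceil\le3C/M$. Place the classes in $M-1$ such balls, far apart, and use the centers of the balls as the $z_{c,j}$. Every cost is then at most $1+4k^{2/d}\le37x^2$. ∎
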